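# A sharp degree bound for simple perfectly $k$-edge connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-edge connected graph $G$ is perfectly $k$-edge connected if the polytope $P(G,k)$ defined by the trivial and the cut inequalities is integral. We show that, for every $k\ge 2$, a simple graph with this property has a node of degree at most $2k-1$. More precisely, if $G$ is simple, $k$-edge connected and of minimum degree at least $2k$, then $P(G,k)$ has an extreme point with exactly three fractional components. The bound is attained for every $k\ge2$. As a consequence we obtain the best possible constants in two theorems of Didi Biha and Mahjoub on simple bipartite graphs. For $k\ge 7$ we also give arbitrarily large simple perfectly $k$-edge connected graphs that are regular of degree $2k-O(\sqrt k)$.

*Keywords:* Polytope; Cut; $k$-Edge connected graph; Minimum degree; Extreme point

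## 1. Introduction and notation

Let $k\ge 2$ be an integer and $G=(V,E)$ a graph. For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. The graph is *$k$-edge connected* if $|\delta(W)|\ge k$ whenever $\emptyset\ne W\subsetneq V$. The usual relaxation of the minimum weight $k$-edge connected spanning subgraph problem is the polytope $P(G,k)$ given by

$$0\le x(e)\le 1\qquad \forall\, e\in E, \tag{1}$$

$$x(\delta(W))\ge k\qquad \forall\, \emptyset\neq W\subsetneq V. \tag{2}$$

The graph $G$ is *perfectly $k$-edge connected* (perfectly-$k$EC) if $P(G,k)$ is integral [4,11]. We reserve this term for $k$-edge connected graphs, since otherwise the polytope is empty.

Mahjoub [10] proved that $P(G,2)$ is integral on series–parallel graphs, and Didi Biha and Mahjoub [3] extended this to all even $k$. Fonlupt and Mahjoub [5] defined a rank on the extreme points of $P(G,2)$ and used the points of rank 1 to characterize the perfectly-2EC graphs by means of reductions. Didi Biha and Mahjoub [4] carried the rank over to all $k$, and reductions of this kind are used in the algorithm of Bendali et al. [2]. Pritchard [13] constructed graphs on which cut relaxations have very complicated extreme points.

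Theorems 4.4 and 4.5 of [4] state that a simple $k$-edge connected bipartite graph is perfectly-$k$EC if it has at most $4k-1$ nodes, or if one of its colour classes has at most $k+1$ nodes. Thus $K_{2k-1,2k-1}$ is perfectly-$k$EC, although its degrees are almost twice the required connectivity. At the other extreme are the minimally $k$-edge connected graphs, for which $P(G,k)$ is a single point. These always have a node of degree $k$ (Lick [9]). We ask how large the minimum degree of a simple perfectly-$k$EC graph can be. As far as we know, no upper bound for general $k$ has been published.

We show that the answer is exactly $2k-1$. If $G$ is simple and $k$-edge connected, and all its nodes but at most one have degree at least $2k$, then $P(G,k)$ has an extreme point with exactly three fractional components (Theorem 3.3). The integrality gap on each such graph is at least $4/3$. In the other direction, the constant $k+1$ above can be raised to $2k-1$. Neither this constant nor $4k-1$ can be raised further (Corollary 4.3).

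The proof uses a result on partitions under degree constraints. Stiebitz [15] proved that a simple graph of minimum degree at least $2k+1$ can be partitioned into two induced subgraphs of minimum degree at least $k$. Kaneko [7] showed that $2k$ suffices in the absence of triangles; see also Bazgan et al. [1]. Such a partition shows that the degree inequalities do not imply (2), but it does not give a fractional extreme point. A graph of minimum degree $k$ need not even have a $k$-edge connected subgraph (see [8]). We therefore apply the partition result inside one shore of a carefully chosen cut, where degree conditions do imply connectivity.

Section 2 describes the choice of this cut, and Section 3 proves the degree bound. Section 4 gives the examples, and Section 5 lists some questions that remain.

We end this section with notation. Graphs are finite, undirected and loopless, and $G$ has at least two nodes. For disjoint $W,W'\subseteq V$, we write $[W,W']$ for the set of edges between $W$ and $W'$. We write $E(W)$ for the set of edges inside $W$, $G(W)$ for the induced subgraph, and $n_W(v)$ for the number of neighbours of $v$ in $W$. These symbols refer to $G$. For a spanning subgraph $H$, we let $\delta_H(W)$ be the set of edges of $H$ in $\delta(W)$, and $d_H(W)=|\delta_H(W)|$. The graph $H\setminus W$ arises from $H$ by deleting the nodes of $W$. A cut $\delta(W)$ is *tight* for $x$ if $x(\delta(W))=k$. For standard facts on flows and total unimodularity we refer to [14].

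## 2. Splits and their reduction

Throughout this section $G=(V,E)$ is a simple $k$-edge connected graph with a node $r$ such that all nodes other than $r$ have degree at least $2k$.

For $x\ge 0$ and $Z,S\subseteq V$ we have the well-known inequality

$$x(\delta(Z))+x(\delta(S))\ \ge\ x(\delta(Z\setminus S))+x(\delta(S\setminus Z)). \tag{3}$$

**Lemma 2.1.** *Let $x\in[0,1]^E$ and let $\delta(S)$ be tight for $x$. If $x(\delta(Z))\ge k$ for every nonempty set $Z$ contained in $S$ or in $V\setminus S$, then $x\in P(G,k)$.*

**Proof.** Let $\emptyset\ne Z\subsetneq V$. If $Z\subseteq S$ or $S\subseteq Z$, the hypothesis applies to $Z$ or to its complement. Otherwise (3) gives $x(\delta(Z))+k\ge 2k$. □

Let $H$ be a spanning subgraph of $G$. The edges of $G$ outside $H$ are called *missing*. A set $\emptyset\ne Z\subsetneq V$ is *deficient* in $H$ if $d_H(Z)<k$. We call $H$ *saturated* if it is not $k$-edge connected but becomes so when any one missing edge is added.

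Every spanning subgraph that is not $k$-edge connected is contained in a saturated one. In a saturated graph $H$, every deficient set $Z$ has $d_H(Z)=k-1$, and $\delta(Z)$ contains all the missing edges. In particular, $H$ is $(k-1)$-edge connected.

**Definition 2.1.** A *split* is a pair $(H,B)$ such that $H$ is saturated, $B\subseteq V\setminus\{r\}$ is deficient in $H$, and $d_H(v)\ge k$ for all $v\in B$.

Splits exist. Indeed, delete all but $k-1$ of the edges at $r$. The other nodes keep degree at least $2k-1$. Now extend this graph to a saturated one, and take the shore of a deficient cut that does not contain $r$.

From now on, $(H,B)$ is a split with $|B|$ minimum. Note that $|B|\ge2$. We put

$$A=V\setminus B,\qquad Y=\delta_H(B),\qquad M=\delta(B)\setminus Y .$$

Thus $|Y|=k-1$, and $M\neq\emptyset$ is the set of missing edges of $H$. Each of the next two lemmas is proved by producing a smaller split. The first says that inside $B$ only the degrees matter.

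**Lemma 2.2.** *Let $e\in M$, and let $K$ be obtained from $H+e$ by deleting some edges of $E(B)$. If $d_K(v)\ge k$ for all $v\in B$, then $K$ is $k$-edge connected.*

**Proof.** Take a counterexample $K$ with as few deleted edges as possible. Then $K\ne H+e$, and restoring one edge makes $K$ $k$-edge connected. So $K$ is $(k-1)$-edge connected. Let $H'$ be a saturated graph containing $K$. As $d_{H'}(B)\ge d_K(B)=k$, the minimality of $|B|$ implies that no subset of $B$ is deficient in $H'$.

Let $Z$ be deficient in $H'$. By taking the complement if necessary, we may assume that $Z$ contains the end of $e$ in $A$. We have $d_K(Z)=d_{H'}(Z)=k-1$, and so $\delta_K(Z)=\delta_{H'}(Z)$. Put $A_1=A\cap Z$ and $B_2=B\setminus Z$. If $B_2$ were empty, we would have $V\setminus Z\subseteq A$ and $d_K(Z)=d_{H+e}(Z)\ge k$. Hence $B_2\neq\emptyset$. By (3),

$$2k-1=d_K(Z)+d_K(B)\ \ge\ d_K(A_1)+d_K(B_2)=d_H(A_1)+1+d_K(B_2).$$

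Since $H$ and $K$ are $(k-1)$-edge connected, it follows that $d_H(A_1)=d_K(B_2)=k-1$. In particular, $M\subseteq\delta(A_1)$.

Consider an edge of $\delta(B_2)$ that is not in $K$. It belongs to $M$ or to $E(B)$, so its end outside $B_2$ lies in $A_1$ or in $B\cap Z$. It is therefore in $\delta(Z)$, and hence not in $H'$. Thus $d_{H'}(B_2)=k-1$, a contradiction. □

The second lemma concerns moving nodes from $B$ to $A$. We say that a nonempty set $X\subsetneq B$ is *attached* if

$$|[Z,(A\cup X)\setminus Z]|\ge k\qquad\forall\,\emptyset\ne Z\subseteq X.$$

**Lemma 2.3.** *If $X$ is attached, then some node of $B\setminus X$ has degree less than $k$ in $H\setminus X$.*

**Proof.** Suppose that all nodes of $B\setminus X$ have degree at least $k$ in $H\setminus X$.

Let $\emptyset\ne S\subseteq B\setminus X$. An *$A$–$S$ path* is a path from $A$ to $S$ with no inner node in $A\cup S$. A set $F\subseteq\delta_H(S)$ is *linked* if it consists of the last edges of $|F|$ edge-disjoint $A$–$S$ paths of $H$. These paths begin with distinct edges of $Y$, so $|F|\le k-1$.

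Every linked set extends to a linked set of size $k-1$. Indeed, since $H$ is $(k-1)$-edge connected, the corresponding flow can be augmented to value $k-1$. An augmenting path stops when it first reaches $S$, so it never cancels the flow on an edge entering $S$.

Call $(S,F)$ *admissible* if $\emptyset\ne S\subseteq B\setminus X$, the set $F\subseteq\delta_H(S)$ is linked, $|F|=k-1$, and

$$\delta_H(S)\setminus F\subseteq [S,X]. \tag{4}$$

The edges of $H$ between $A$ and $B\setminus X$ form a linked set, so there is an admissible pair with $S=B\setminus X$. Choose an admissible pair $(S,F)$ with $S$ minimal. Let $M'=\delta(S)\setminus F$ and $H'=G-M'$. We will show that $(H',S)$ is a split, contrary to the choice of $B$.

We have $d_{H'}(S)=k-1$. By (4), each edge of $M'$ belongs to $M$ or to $[S,X]$. Hence $H'$ contains $H\setminus X$, and $d_{H'}(v)\ge k$ for all $v\in S$. It remains to prove that $H'$ is saturated.

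**Claim 1.** *If $\emptyset\ne Z\subsetneq S$, then $d_{H'}(Z)\ge k$.*

**Proof.** Choose such a set $Z$ with $d_{H'}(Z)$ minimum, and suppose that $d_{H'}(Z)\le k-1$. Then $d_{H'}(Z')\ge d_{H'}(Z)$ whenever $Z\subseteq Z'\subseteq S$. By Menger's theorem, $H'$ has edge-disjoint paths from $V\setminus S$ to $Z$, with inner nodes in $S\setminus Z$, whose last edges make up $\delta_{H'}(Z)$.

These paths begin with distinct edges of $F$ and continue in $E(S)$, so they lie in $H$. Prolong them backwards to $A$ along the paths that define $F$. This shows that $\delta_{H'}(Z)$ is a linked subset of $\delta_H(Z)$. By (4), all other edges of $\delta_H(Z)$ have an end in $X$. Extending $\delta_{H'}(Z)$ to a linked set of size $k-1$, we get an admissible pair that contradicts the minimality of $S$. □

**Claim 2.** *If $\emptyset\ne Z\subseteq V\setminus S$, then either $d_{H'}(Z)\ge k$, or $d_{H'}(Z)=k-1$ and $M'\subseteq\delta(Z)$.*

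**Proof.** If $Z$ is disjoint from $A\cup X$, then $d_{H'}(Z)=d_G(Z)\ge k$. If $Z$ meets $X$ but not $A$, then $d_{H'}(Z)\ge k$ because $X$ is attached. So assume that $A_1=A\cap Z$ is nonempty, and let $A_2=A\setminus Z$.

The $k-1$ paths that define $F$ lie in $H'$, and their first edges make up $Y$. Each path that starts in $A_1$ leaves $Z$ by an edge outside $E(A)$. Therefore

$$d_{H'}(Z)\ \ge\ |[A_1,A_2]|+|Y\cap\delta(A_1)|=d_H(A_1).$$

We may thus assume that $d_H(A_1)=k-1$, so that $M\subseteq\delta(A_1)$. If $X\subseteq Z$, then $M'\subseteq\delta(Z)$ and we are done. Otherwise $X_2=X\setminus Z$ is nonempty. From $d_H(A_1)=|Y|$ and $M\subseteq\delta(A_1)$ we get

$$|[A_1,A_2]|=|Y\cap\delta(A_2)|=|[A_2,B]|\ \ge\ |[A_2,X_2]|.$$

Consequently,

$$d_{H'}(Z)\ \ge\ |[A_1,A_2]|+|[X_2,Z\cap(A\cup X)]|\ \ge\ |[X_2,(A\cup X)\setminus X_2]|\ \ge\ k.\qquad\square$$

Let $f\in M'$. By the two claims, Lemma 2.1 applies to $S$ and the incidence vector of $H'+f$. Hence $H'+f$ is $k$-edge connected. So $H'$ is saturated, as required. □

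## 3. Fractional extreme points

The points we are looking for have the following form.

**Definition 3.1.** A point $x\in P(G,k)$ is a *triangle point* if it has exactly three fractional components, all equal to $\frac12$, and each two of the corresponding edges lie in a tight cut that avoids the third.

Recall from [4] that a fractional extreme point $x$ has *rank 1* if every extreme point that agrees with $x$ on its integer components, and has fewer fractional components, is integral.

**Lemma 3.1.** *A triangle point $x$ is an extreme point of $P(G,k)$ of rank 1. Moreover, there are edge weights in $\{0,1,2\}$ for which $x$ has weight $\frac32$ and every $k$-edge connected spanning subgraph has weight at least $2$.*

**Proof.** Let $e_1,e_2,e_3$ be the fractional edges. Once the integer components are fixed, the three tight cuts give $x(e_i)+x(e_j)=1$ for $i\ne j$. These equations determine $x$, so $x$ is extreme. A nonsingular 0–1 matrix of order at most two has determinant $\pm1$. Hence no extreme point has just one or two fractional components, and $x$ has rank 1.

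Give the edge $e$ the weight $2-2x(e)$. Then $x$ has weight $\frac32$. A subgraph of weight at most 1 uses no edge with $x(e)=0$, and omits two of $e_1,e_2,e_3$. It has at most $k-1$ edges in the tight cut through these two. □

The next lemma is the theorem of Kaneko [7], with degree requirements that depend on the node. Neither the statement nor the exchange argument is new (see [1,7,15]). We include a proof for completeness.

**Lemma 3.2.** *Consider a simple triangle-free graph on a nonempty node set $U$. Let $a,b$ be positive integer functions on $U$ with $n_U(v)\ge a(v)+b(v)$ for all $v$. Then $U$ has a partition into nonempty sets $X,X'$ such that $n_X(v)\ge a(v)$ for $v\in X$ and $n_{X'}(v)\ge b(v)$ for $v\in X'$.*

**Proof.** Call a nonempty set $X$ *full* if $n_X(v)\ge a(v)$ for all $v\in X$. Call $X$ *thin* if each nonempty $Z\subseteq X$ has a node $v$ with $n_Z(v)\le a(v)$. Adding one node to a set with no full subset gives a thin set. So a minimal full set is thin, and such a set exists because $U$ is full.

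Among the thin sets that have a full subset, choose $X$ to maximize $|E(X)|-\sum_{v\in X}a(v)$, and subject to this to minimize $|X|$. Call $v\in X$ *low* if $n_X(v)\le a(v)$. Removing a low node $v$ does not decrease the objective, so $X\setminus\{v\}$ has no full subset. Hence each low node belongs to a full subset of $X$, and therefore $X$ itself is full.

Being thin, $X$ has a low node $v$; in particular $X\ne U$. The set $X\setminus\{v\}$ is nonempty and not full, so $v$ has a low neighbour $v'$.

Let $X'=U\setminus X$, and suppose that $n_{X'}(w)<b(w)$ for some $w\in X'$. Then $n_X(w)>a(w)$. As there is no triangle, we may assume by symmetry that $w$ is not adjacent to $v$. Every subset $Z$ of $X\cup\{w\}$ containing $v$ then has $n_Z(v)\le a(v)$. Also, $(X\setminus\{v\})\cup\{w\}$ is thin. Thus $X\cup\{w\}$ is thin and has a larger objective value, a contradiction. □

We can now prove the main result.

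**Theorem 3.3.** *Let $k\ge2$, and let $G$ be a simple $k$-edge connected graph in which at most one node has degree less than $2k$. Then $P(G,k)$ has a triangle point.*

**Proof.** Suppose that there is none. Let $H,B,A,Y,M$ be as in Section 2. Let $N$ be the set of nodes of $B$ incident with an edge of $M$. Every node of $B$ has degree at least $2k$ in $G$. Hence $d_H(v)\ge 2k$ for all $v\in B\setminus N$.

**Claim 1.** *Let $K$ be obtained from $H$ by deleting some edges of $E(B)$, and suppose that $d_K(w)\ge k$ for all $w\in B$. Then $K$ has no edge $uv$ with $u,v\in N$ and $d_K(u)=d_K(v)=k$.*

**Proof.** Suppose $uv$ is such an edge. Let $e,f\in M$ be incident with $u,v$, respectively. By Lemma 2.2, $K+e$ and $K+f$ are $k$-edge connected. Let $x$ be $\frac12$ on $uv,e,f$, let it be $1$ on the other edges of $K$, and $0$ elsewhere. The cuts $\delta(u)$, $\delta(v)$ and $\delta(B)$ are tight for $x$.

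Let $Z$ be a nonempty subset of $A$ or of $B$. If $uv\notin\delta(Z)$, then

$$x(\delta(Z))=\tfrac12\big(d_{K+e}(Z)+d_{K+f}(Z)\big)\ge k.$$

Otherwise $Z\subseteq B$ and, say, $u\in Z$ and $v\notin Z$. Then $x(\delta(Z))=d_K(Z)=d_{K+f}(Z)\ge k$. By Lemma 2.1, $x\in P(G,k)$. So $x$ is a triangle point, a contradiction. □

**Claim 2.** *Every $v\in B$ satisfies $n_A(v)\le k-1$, and hence $n_B(v)\ge k+1$.*

**Proof.** If $n_A(v)\ge k$, then $\{v\}$ is attached. As $G$ is simple, Lemma 2.3 shows that $v$ has a neighbour $u\in B$ with $d_H(u)=k$. At least $k$ edges at $u$ are missing, so $n_A(u)\ge k$. By the same argument, $u$ has a neighbour $u'\in B$ with $d_H(u')=k$. Both $u$ and $u'$ are in $N$, which contradicts Claim 1 for $K=H$. □

**Claim 3.** *No two nodes of $N$ are adjacent.*

**Proof.** By Claim 2, every node of $B$ has degree at least $k+1$ in $H$. Let $L$ be the set of those with degree exactly $k+1$. As $k+1<2k$, we have $L\subseteq N$.

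Suppose that $E(N)\ne\emptyset$, and choose $uv\in E(N)$ with as many ends in $L$ as possible. Each of $u,v$ meets at most $k-1$ edges of $Y$. So we can lower both degrees in $H$ to exactly $k$ by deleting edges between $\{u,v\}$ and $B\setminus\{u,v\}$. By Claim 1, every way of doing so leaves some node $z\in B$ with degree less than $k$. Such a node is in $L$ and loses an edge to each of $u$ and $v$.

In particular, $u$ and $v$ have a common neighbour in $L$. By the choice of $uv$, both $u$ and $v$ are then in $L$. So exactly one edge has to be deleted at each of them, and each has $k\ge2$ edges to choose from. We can choose two edges with no common end. Then no node of $B$ gets degree less than $k$, a contradiction. □

**Claim 4.** *$G(B)$ has no triangle.*

**Proof.** Fix $e\in M$ and let $H^+=H+e$. For $v\in B$, let $y(v)$ be the number of edges of $H^+$ between $v$ and $A$. Then $\sum_{v\in B}y(v)=k$, and $y(v)\le k-1$ by Claim 2. Let

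$$L^+=\{v\in B: d_{H^+}(v)=k+1\}\subseteq N .$$

Let $T$ be the node set of a triangle of $G(B)$. By Claim 2, each $t\in T$ has at least $k-1$ edges to $B\setminus T$. A *pruning at $T$* is a graph $K$ obtained from $H^+$ by keeping exactly $k-1-y(t)$ of these edges for each $t\in T$, and deleting the others. Thus $d_K(t)=k+1$ for $t\in T$. We first show that

$$\text{every pruning has a node in } B\setminus T\text{ of degree less than }k. \tag{5}$$

Suppose a pruning $K$ has no such node. By Lemma 2.2, $K-g$ is $k$-edge connected for each $g\in E(T)$. Let $x$ be $\frac12$ on $E(T)$, let it be $1$ on the other edges of $K$, and $0$ elsewhere. A cut $\delta(Z)$ contains zero or two edges of $E(T)$, so $x(\delta(Z))=d_{K-g}(Z)$ for some $g\in E(T)$. Hence $x\in P(G,k)$. The three cuts $\delta(t)$, $t\in T$, are tight, so $x$ is a triangle point. This contradiction proves (5).

Now suppose that $G(B)$ has a triangle. There are two cases.

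*Case 1: No triangle of $G(B)$ meets $L^+$.*

Choose a triangle $T$ whose degree sum in $H^+$ is minimum. A node of $L^+$ has at most one neighbour in $T$. So a node as in (5) has degree $k+2$ in $H^+$ and loses an edge to each node of $T$. Such a node forms a triangle with any two nodes of $T$. By the choice of $T$, all nodes of $T$ have degree $k+2$ in $H^+$.

Hence a pruning deletes exactly one edge at each $t\in T$, chosen among $k-y(t)$ edges. Since $\sum_{t\in T}(k-y(t))\ge 2k>3$, some node of $T$ has at least two choices. We can therefore choose three edges that do not all end at the same node of $B\setminus T$. This contradicts (5).

*Case 2: Some triangle of $G(B)$ meets $L^+$.*

Let $uv$ be any edge of $E(B)$ whose ends have a common neighbour $z\in L^+$. By Claim 3, $u,v\notin N$, so $e$ is incident with neither of them. A pruning at $\{u,v,z\}$ deletes no edge at $z$. So a node as in (5) is a common neighbour of $u$ and $v$ in $L^+\setminus\{z\}$ that loses both its edges to $\{u,v\}$.

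If there were at most $(k-1-y(u))+(k-1-y(v))$ common neighbours in $L^+\setminus\{z\}$, we could keep one edge to each of them, contrary to (5). Counting $z$ as well, $u$ and $v$ therefore have at least $2k-y(u)-y(v)$ common neighbours in $L^+$. Adding the edge $uv$ and the $y(v)$ edges from $v$ to $A$, we obtain

$$d_H(v)\ \ge\ 2k+1-y(u). \tag{6}$$

Fix one such edge $uv$. Let $X$ consist of $u$ and of $k-y(u)\ge1$ common neighbours of $u$ and $v$ in $L^+$. As $v\notin X$, we have $X\subsetneq B$.

We check that $X$ is attached. Each $z\in X\setminus\{u\}$ has $n_B(z)=k+1$, and so $n_A(z)\ge k-1\ge1$. Let $\emptyset\ne Z\subseteq X$. If $u\notin Z$, then any node of $Z$ has at least $k$ edges to $A\cup\{u\}$. If $u\in Z$, then $[Z,(A\cup X)\setminus Z]$ contains $y(u)$ edges from $u$ to $A$. It also contains one further edge for each $z\in X\setminus\{u\}$, namely $uz$ if $z\notin Z$, and an edge from $z$ to $A$ if $z\in Z$. This gives $k$ edges.

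Now let $w\in B\setminus X$.

- If $w\in N$, then by Claim 3 its only possible neighbour in $X$ is $u$, while $d_H(w)\ge k+1$.
- If $w\notin N$ and $w$ is not adjacent to all of $X$, then $n_X(w)\le k$, while $d_H(w)\ge 2k$.
- If $w$ is adjacent to all of $X$, then (6) applies to the edge $uw$ and gives $d_H(w)\ge k+|X|$.

In every case $w$ has degree at least $k$ in $H\setminus X$. This contradicts Lemma 2.3. □

By Claims 2 and 4, Lemma 3.2 applies to $G(B)$ with $a(v)=k-n_A(v)$ and $b(v)=k$. We get a partition of $B$ into nonempty sets $X,X'$ with

$$n_X(v)+n_A(v)\ge k\quad\forall\, v\in X,\qquad\qquad n_{X'}(v)\ge k\quad\forall\, v\in X'. \tag{7}$$

By Lemma 2.3, $X$ is not attached. So there is a nonempty $Z\subseteq X$ with $|[Z,(A\cup X)\setminus Z]|\le k-1$.

Fix $e\in M$. For $v\in Z$, let $m(v)$ be the number of edges of $M\setminus\{e\}$ at $v$. Obtain $K$ from $H+e$ by deleting, for each $v\in Z$, all but $\min\{m(v),n_{X'}(v)\}$ of the edges from $v$ to $X'$.

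The nodes of $X'$ have degree at least $k$ in $K$ by (7). The nodes of $X$ that lose no edge also have degree at least $k$. A node $v\in Z$ that loses an edge has

$$d_K(v)=n_X(v)+\big(n_A(v)-m(v)\big)+m(v)\ \ge\ k .$$

By Lemma 2.2, $K$ is $k$-edge connected. However, each $v\in Z$ has at most $n_A(v)$ edges of $K$ to $A\cup X'$, so

$$d_K(Z)\ \le\ |[Z,X\setminus Z]|+|[Z,A]|\ \le\ k-1 .$$

This contradiction proves the theorem. □

Together with Lemma 3.1, this gives the following.

**Corollary 3.4.** *Let $k\ge2$. Every simple perfectly-$k$EC graph has at least two nodes of degree at most $2k-1$. On every simple $k$-edge connected graph of minimum degree at least $2k$, the relaxation $P(G,k)$ has integrality gap at least $\frac43$ for some weights in $\{0,1,2\}$.*

## 4. Classes of perfectly-$k$EC graphs

We now show that the degree bound is attained. As in the proof of [4, Theorem 4.2], we compare $P(G,k)$ with the polytope $Q(G,k)$ given by (1) and the inequalities $x(\delta(v))\ge k$, $v\in V$.

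Let $G=(V_1\cup V_2,E)$ be a simple bipartite graph of minimum degree at least $k$. Then $Q(G,k)$ contains the all-ones vector, and it is integral by total unimodularity. So if every point of $Q(G,k)$ satisfies (2), then $G$ is $k$-edge connected and perfectly-$k$EC.

**Lemma 4.1.** *Let $G$ be simple and bipartite, and let $x\in Q(G,k)$. If a nonempty set $W$ has at most $k-1$ nodes in one of the colour classes, then $x(\delta(W))\ge k$.*

**Proof.** Let $W$ have $p\le k-1$ nodes in one class and $q$ nodes in the other. The edges from a node $v\in W$ to $V\setminus W$ have total value at least $k-n_W(v)$. Hence

$$x(\delta(W))\ \ge\ q(k-p)+p\max\{0,k-q\}.$$

If $q\ge k$, the first term is at least $k$. If $q=0$, the second is. Otherwise the sum is at least $(k-p)+p=k$. □

The next theorem contains both Theorem 4.4 and Theorem 4.5 of [4].

**Theorem 4.2.** *Let $G=(V_1\cup V_2,E)$ be a simple bipartite graph of minimum degree at least $k$. If $|V_1|\le 2k-1$, then $G$ is perfectly-$k$EC.*

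**Proof.** One shore of each cut has at most $k-1$ nodes in $V_1$, so Lemma 4.1 applies. □

Theorems 3.3 and 4.2 give the following exact statement.

**Corollary 4.3.** *For $2\le k\le p\le q$, the graph $K_{p,q}$ is perfectly-$k$EC if and only if $p\le 2k-1$. The largest minimum degree of a simple perfectly-$k$EC graph is $2k-1$, and so is the largest edge connectivity.*

In particular, $K_{2k,2k}$ shows that the bound $2k-1$ in Theorem 4.2 and the bound $4k-1$ in [4, Theorem 4.4] are best possible for every $k\ge2$.

One can come close to degree $2k$ with no bound on the size of either colour class.

**Theorem 4.4.** *Let $G$ be a simple $d$-regular bipartite graph with $d\ge k$, and let $\lambda$ be the second largest eigenvalue of its adjacency matrix. If $d+\lambda\le 2k-2$, then $G$ is perfectly-$k$EC.*

**Proof.** Let each colour class have $n$ nodes, and let $x\in Q(G,k)$. It suffices to check (2) for $|W|\le n$. Let $W$ have $p$ nodes in one class and $q\le p$ in the other. By Lemma 4.1 we may assume that $p\ge k$. The bipartite mixing inequality (see [6]) states that

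$$|E(W)|\ \le\ \frac{dpq}{n}+\lambda\sqrt{pq\Big(1-\frac pn\Big)\Big(1-\frac qn\Big)} .$$

Put $s=\sqrt{pq}/n$. Then $s\le\frac12$ and $(1-\frac pn)(1-\frac qn)\le(1-s)^2$. Since $0\le\lambda\le d$, we get

$$|E(W)|\ \le\ \sqrt{pq}\,\big(ds+\lambda(1-s)\big)\ \le\ p\,\frac{d+\lambda}{2}\ \le\ p(k-1).$$

Summing the degree inequalities over the $p$ nodes gives $x(\delta(W))\ge kp-|E(W)|\ge p\ge k$. □

Marcus et al. [12] proved that for every $d\ge3$ there are infinitely many simple $d$-regular bipartite graphs with $\lambda\le2\sqrt{d-1}$. The inequality $d+2\sqrt{d-1}\le 2k-2$ is equivalent to $d\le 2k-2\sqrt{2k-2}$. This yields the following.

**Corollary 4.5.** *For $k\ge7$ and every integer $d$ with $k\le d\le 2k-2\sqrt{2k-2}$, there are infinitely many simple $d$-regular perfectly-$k$EC graphs.*

Finally, the number of nodes of small degree in Corollary 3.4 need not grow with the graph.

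**Theorem 4.6.** *For every even $k\ge2$ there are arbitrarily large simple perfectly-$k$EC graphs with exactly three nodes of degree less than $2k$.*

**Proof.** Take $K_{2k,m}$ with $m\ge 2k$. Divide its class $V_1$ of size $2k$ into sets $U_0,U_1,U_2,U_3$ of size $k/2$. For $i=1,2,3$, add a node $z_i$ adjacent to all of $U_0\cup U_i$. The resulting graph $G$ is bipartite, and only $z_1,z_2,z_3$ have degree less than $2k$.

Let $x\in Q(G,k)$. Then $x$ equals 1 on every edge at $z_1,z_2,z_3$. By Lemma 4.1, it suffices to check (2) when $|W\cap V_1|=k$. Put $w_j=|W\cap U_j|$. For $\{i,j,l\}=\{1,2,3\}$, the number of edges of $\delta(W)$ at $z_i$ is either $w_0+w_i$ or $k-w_0-w_i=w_j+w_l$.

Thus $z_1,z_2,z_3$ select one pair from each of the three perfect matchings on $\{0,1,2,3\}$. The selected pairs form a star or a triangle. A star with centre $h$ gives $x(\delta(W))\ge k+2w_h\ge k$. A triangle avoiding $h$ gives $x(\delta(W))\ge2(k-w_h)\ge k$. □

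## 5. Concluding remarks

For every $k\ge2$, we have shown that the minimum degree of a simple perfectly-$k$EC graph is at most $2k-1$, and that this value occurs. So no class of simple perfectly-$k$EC graphs, bipartite or not, can exceed the connectivity already reached in [4].

Simplicity cannot be dropped: two nodes joined by at least $k$ parallel edges form a perfectly-$k$EC graph. It would be interesting to find the exact bound when edge multiplicities are at most a given $\mu<k$.

Two other questions are left open. We do not know whether a simple perfectly-$k$EC graph must have three nodes of degree at most $2k-1$, which would match Theorem 4.6. We also do not know the largest $d$ for which there are infinitely many simple $d$-regular perfectly-$k$EC graphs. For $k\ge7$ it lies between $\lfloor 2k-2\sqrt{2k-2}\rfloor$ and $2k-1$.
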